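# Hölder Continuity of Pareto Sets of Convex Problems: Necessary Conditions and the Critical Exponents 1/2 and 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weakly efficient set of a Lipschitz, cone-convex mapping into $\mathbb R^m$, $m\ge2$, on a weakly compact convex set, under all small linear perturbations of the mapping. This set is Lipschitz continuous in the perturbation if and only if a nonlinear scalarization grows quadratically, uniformly at the perturbed solutions. Put $k=\min\{m,3\}$. Hölder continuity with exponent $\alpha\in(0,1]$ forces all solutions to be strictly efficient exactly when $\alpha\ge1-1/k$. For $\alpha>1-1/k$ it forces uniform growth of order $1+1/(k\alpha-k+1)$, and examples in $\mathbb R^k$ show that this order cannot be lowered.

## 1. Introduction

The solutions of a vector equilibrium problem usually form a continuum. Quantitative stability therefore means an estimate for the Hausdorff distance between solution sets, and one would like to know which problems admit such an estimate.

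Many sufficient conditions are available. Lee et al. [1] proved Hölder continuity of solution sets for vector variational inequalities. Bednarczuk [2] connected Hölder estimates with sharp efficiency. Li et al. [3] treated generalized vector equilibrium problems under a hypothesis that involves the perturbed solution sets. S. J. Li and X. B. Li [4] used linear scalarization instead, and Peng [5] carried this method over to quasiequilibrium problems with set-valued data. In Peng's argument each scalarized problem has a single, Hölder continuous solution, and the solution set is the union of these branches. Bianchi et al. [6] studied condition numbers of convex multiobjective problems under linear perturbations, with strong convexity as a sufficient condition.

For one objective the converse is also understood. Tilt stability, introduced by Poliquin and Rockafellar [7], is characterized by uniform quadratic growth; see Aragón Artacho and Geoffroy [8], Drusvyatskiy and Lewis [9], and the recent work of Nghia [10]. Zheng and Ng [11] obtained Hölder versions, in which the exponent $\alpha$ corresponds to growth of order $1+1/\alpha$. With several objectives there is a new difficulty. A perturbation may move one branch far away while another branch takes its place, and the Hausdorff distance does not detect the exchange. We know of no earlier converse in this setting.

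Prompted by [5], we ask whether a stable solution set must consist of unique and stable solutions of scalar problems. We answer this for convex vector optimization with finitely many Lipschitz objectives on a weakly compact convex set. If the solution set is $\alpha$-Hölder continuous under all small linear perturbations, the conclusions are as follows.

| Objectives | Strict efficiency is forced exactly when | Best growth order above the threshold |
|---|---|---|
| $m=1$ (known) | $\alpha>0$ | $1+1/\alpha$ |
| $m=2$ | $\alpha\ge1/2$ | $1+1/(2\alpha-1)$ |
| $m\ge3$ | $\alpha\ge2/3$ | $1+1/(3\alpha-2)$ |

At $\alpha=1$ we obtain a necessary and sufficient condition for Lipschitz continuity. It requires no differentiability, constraint qualification or rank condition. For $\alpha<1$ the scalar correspondence fails as soon as there are two objectives. No converse is claimed for general equilibrium bifunctions.

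Section 2 states the problem and the definitions. Section 3 proves the necessary conditions, applies them to quasiequilibrium perturbations, and constructs the examples that show sharpness.

## 2. Preliminaries

Let $X$ be a real Banach space with closed unit ball $\mathbb B$, and let $K\subset X$ be nonempty, convex and weakly compact. Let $Y=\mathbb R^m$, $m\ge2$, carry the Euclidean norm $|\cdot|$. Let $C\subset Y$ be a pointed closed convex cone with dual cone $C^*$, and let $e\in\operatorname{int}C$. Put

$$B_e^*=\{\xi\in C^*:\langle\xi,e\rangle=1\},\qquad \psi(v)=\max_{\xi\in B_e^*}\langle\xi,v\rangle. \tag{2.1}$$

The base $B_e^*$ is compact and convex. The function $\psi$ is the nonlinear scalarization of Gerth and Weidner [12]. It is sublinear, satisfies $\psi(v+\lambda e)=\psi(v)+\lambda$, and is negative exactly on $-\operatorname{int}C$.

Let $f:K\to Y$ be Lipschitz and $C$-convex, that is, $\langle\xi,f\rangle$ is convex for each $\xi\in C^*$. For a bounded linear operator $A:X\to Y$, write $f_A=f-A$. We consider the problem of finding $x\in K$ such that

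$$f_A(y)-f_A(x)\notin-\operatorname{int}C,\qquad\forall y\in K. \tag{VP}$$

Its solution set is denoted by $S(A)$. Separating the convex set $f_A(K)-f_A(x)+C$ from $-\operatorname{int}C$ gives the usual formula

$$S(A)=\bigcup_{\xi\in B_e^*}\operatorname*{argmin}_K\,\langle\xi,f_A\rangle. \tag{2.2}$$

Moreover, for each $v\in Y$, every minimizer of $\psi(f_A(\cdot)-v)$ on $K$ belongs to $S(A)$. For $a\in Y$ and $x^*\in X^*$, we write $a\otimes x^*$ for the operator $z\mapsto x^*(z)a$.

*Special Cases*

(i) Problem (VP) is the problem of [5] with constant constraint set and $F(x,y,A)=f_A(y)-f_A(x)$.

(ii) If $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, then $\psi(v)=\max_iv_i$ and $S(A)$ is the weak Pareto set. Each objective receives its own linear perturbation, whereas in [6] all receive the same one.

**Definition 2.1.** Let $0<\alpha\le1$. Property $(H_\alpha)$ holds if there are $L,\theta>0$ such that

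$$S(A)\subset S(A')+L\|A-A'\|^\alpha\,\mathbb B\qquad\text{whenever }\|A\|,\|A'\|\le\theta. \tag{2.3}$$

**Definition 2.2** (cf. [2, 13]). A point $x\in S(A)$ is *strictly efficient* if $\psi(f_A(y)-f_A(x))>0$ for all $y\in K\setminus\{x\}$. For $q>1$, property $(G_q)$ holds if there are $c,\theta>0$ such that

$$\psi\big(f_A(y)-f_A(x)\big)\ge c\|y-x\|^q\qquad\text{whenever }\|A\|\le\theta,\ x\in S(A),\ y\in K. \tag{2.4}$$

*Remark 2.3.* Strict efficiency says that $x$ is the only minimizer of the scalar function $\psi(f_A(\cdot)-f_A(x))$. Under $(G_q)$, the mapping $f_A$ is injective on $S(A)$, with a $(1/q)$-Hölder inverse.

## 3. Main Results

In the first three lemmas we assume $(H_\alpha)$. Fix $A_0$ with $\|A_0\|\le\theta/2$, a point $x\in S(A_0)$, and $y\in K\setminus\{x\}$. Translate $K$ and replace $f$ by $f_{A_0}(x+\cdot)-f_{A_0}(x)$. Then

$$x=0\in S(0),\qquad f(0)=0,$$

and (2.3) holds with $\theta/2$ in place of $\theta$. Choose $\Lambda\ge1$, independently of $A_0$ and $x$, so that the new $f$ is $(\Lambda/2)$-Lipschitz. The positive constants $c,M,\eta,\theta_1$ in the lemmas depend only on the original problem and on $L,\theta,\alpha$.

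Put

$$r=\|y\|,\qquad E=\psi(f(y))\ge0.$$

Our aim is a lower bound for $E$ in terms of $r$. Choose $x^*\in X^*$ with $\|x^*\|=1$ and $x^*(y)=r$, and define

$$h(\xi,s)=\max_{z\in K}\{s\,x^*(z)-\langle\xi,f(z)\rangle\},\qquad(\xi,s)\in B_e^*\times\mathbb R. \tag{3.1}$$

This function is convex and continuous. Testing with $z=0$ and $z=y$ gives

$$h(\xi,s)\ge\max\{0,rs-E\},\qquad \frac{rs}2-h(\xi,s)\le\min\Big\{\frac{rs}2,\,E-\frac{rs}2\Big\}\le\frac E2. \tag{3.2}$$

We call $(\xi,s,z)$ a *state* if $z$ attains the maximum in (3.1). By (2.2), the compact set $\{\xi\in B_e^*:h(\xi,0)=0\}$ is nonempty. Let $\xi_0$ be an element of it with largest norm. Then $(\xi_0,0,0)$ is a state. For $\tau>0$ we write

$$\delta=L_1\tau^\alpha,\qquad L_1=L|e|^\alpha.$$

**Lemma 3.1.** *There is $\theta_1\in(0,1]$ with the following property. Let $(\xi,s,z)$ be a state, let $v\in Y$ and $\tau>0$, and suppose $|s|,|v|,\tau\le\theta_1$. For either sign there is a state $(\xi',s',z')$ with*

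$$s'-s=\langle v,\xi'-\xi\rangle\pm\tau,\qquad\|z'-z\|\le\delta. \tag{3.3}$$

*Proof.* Put $a=v+(s-\langle\xi,v\rangle)e$ and $a'=a\pm\tau e$. Both have norm at most $\theta/2$ if $\theta_1$ is small. Since $\langle\xi,a\rangle=s$, formula (2.2) gives $z\in S(a\otimes x^*)$. By (2.3) there is $z'\in S(a'\otimes x^*)$ within distance $\delta$ of $z$. Take $\xi'$ from (2.2) for $z'$, and set $s'=\langle\xi',a'\rangle$. □

The lemma gives no control of $\xi'-\xi$. We use the free vector $v$ to cancel its first-order effect, and a quadratic term to absorb the remainder. The quadratic term was suggested by the farthest-point method for finding Lipschitz smooth points of convex functions; cf. Fabian [14].

**Lemma 3.2.** *Put $\kappa=2(\Lambda+1)^2\delta^2/(r\tau)$, and let $\eta>0$ be sufficiently small. If $\tau\le\theta_1$, $\delta\le\eta r$ and $E+\kappa\le\eta r$, then some state $(\xi,s,z)$ satisfies*

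$$\frac{\eta r^2\tau}{8\delta}\le E+\kappa\big(|\xi|^2-|\xi_0|^2\big),\qquad r|s|+h(\xi,s)\le M(E+\kappa). \tag{3.4}$$

*Proof.* Define

$$\Phi(\xi,s)=\frac{rs}2-h(\xi,s)+\kappa\big(|\xi|^2-|\xi_0|^2\big),$$

and let $\beta=\max_{B_e^*}|\xi|^2$. If $\Phi(\xi,s)\ge0$, then (3.2) yields

$$-2\kappa\beta\le rs\le2E+2\kappa\beta,\qquad h(\xi,s)\le\frac{rs}2+\kappa\beta.$$

Thus $\Phi\ge0$ implies the second inequality in (3.4), with $M$ independent of $\eta$.

Consider a state with $\Phi(\xi,s)\ge0$ and $\|z\|\le\eta r$, and put

$$v=-\frac{f(z)+2\kappa\xi}{r/2-x^*(z)}.$$

For sufficiently small $\eta\le1/8$ we have $|s|,|v|\le\theta_1$. Apply Lemma 3.1 with the plus sign. Since $z'$ is admissible in the maximum defining $h(\xi,s)$,

$$h(\xi',s')-h(\xi,s)\le(s'-s)x^*(z')-\langle\xi'-\xi,f(z')\rangle.$$

Inserting (3.3), we obtain

$$\Phi(\xi',s')-\Phi(\xi,s)\ge\Big(\frac r2-x^*(z')\Big)\tau+\langle w,\xi'-\xi\rangle+\kappa|\xi'-\xi|^2,$$

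where

$$w=\Big(\frac r2-x^*(z')\Big)v+f(z')+2\kappa\xi=f(z')-f(z)-x^*(z'-z)\,v.$$

Here $|w|\le(\Lambda+1)\delta$ and $\|z'\|\le r/4$. Therefore

$$\Phi(\xi',s')-\Phi(\xi,s)\ge\frac{r\tau}4-\frac{(\Lambda+1)^2\delta^2}{4\kappa}=\frac{r\tau}8.$$

Starting from $(\xi_0,0,0)$, where $\Phi=0$, we can perform this step $\lceil\eta r/\delta\rceil$ times. The last state has $\Phi\ge\eta r^2\tau/(8\delta)$, and (3.2) gives (3.4). □

For two objectives the base $B_e^*$ is a segment. This permits an exchange argument in the spirit of the Remez algorithm.

**Lemma 3.3.** *Let $C=\mathbb R^2_+$, $e=(1,1)$ and $\eta=\theta_1/(24\Lambda)$. If $\tau\le\theta_1$, $\delta\le\eta r$ and $E\le\eta r/2$, then*

$$c\,\frac{r^2\tau}{\delta}\le E+\delta. \tag{3.5}$$

*Proof.* Write $\xi=(p,1-p)$, $\xi_0=(p_0,1-p_0)$ and $b=f_1-f_2$. Then $\langle\xi,f\rangle=f_2+pb$, and $b$ is $\Lambda$-Lipschitz. Regard $h$ as a function of $u=(p,s)\in[0,1]\times\mathbb R$. For every state $(u,z)$,

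$$\zeta(z):=(-b(z),x^*(z))\in\partial h(u).$$

Let $n=\lfloor\eta r/\delta\rfloor\ge\eta r/(2\delta)$. Call a state *near* if $\|z\|\le\eta r$. For a near state, (3.2) gives $s(r-x^*(z))\le E+\Lambda\eta r$, and hence

$$s\le4\Lambda\eta. \tag{3.6}$$

*Step 1. We construct a second initial state.* Consider

$$\mathcal L(z;p,s)=f_2(z)+pb(z)+s\Big(\frac r2-x^*(z)\Big)-\Lambda\eta r|p-p_0|.$$

It is convex and weakly lower semicontinuous in $z$, and concave and continuous in $(p,s)$. Its minimum over $K$ is $rs/2-h(p,s)-\Lambda\eta r|p-p_0|$. This expression vanishes at $(p_0,0)$ and tends to $-\infty$ as $|s|\to\infty$. The minimax theorem therefore provides a saddle point $(\hat z;\hat p,\hat s)$ with nonnegative value.

In particular, $(\hat p,\hat s,\hat z)$ is a state and $x^*(\hat z)=r/2$. By (3.2),

$$0\le\hat s\le\frac{2E}r,\qquad \Lambda\eta r|\hat p-p_0|\le\frac E2,\qquad 0\le f_2(\hat z)+\hat p\,b(\hat z)\le\frac E2. \tag{3.7}$$

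Suppose first that $|b(\hat z)|>\Lambda\eta r$. Interchanging the objectives if necessary, assume $b(\hat z)>\Lambda\eta r$. Maximality in $p$ forces $\hat p=1$, so

$$f_1(\hat z)\le E/2,\qquad f_2(\hat z)\le E/2-\Lambda\eta r.$$

Apply Lemma 3.1 $n$ times from $(p_0,0,0)$, with $v=0$ and the plus sign. This is permitted by (3.6), and it produces a near state $(p,n\tau,z)$. We have $f_2(z)\ge-\Lambda\eta r$. Since $f_2+p_0b\ge0$ on $K$, (3.7) also gives $f_1(z)\ge(1-p_0)b(z)\ge-E/2$. The definition of a state now yields

$$\frac{n\tau r}4\le n\tau\,x^*(\hat z-z)\le\max_i\big(f_i(\hat z)-f_i(z)\big)\le E,$$

which proves (3.5) in this case.

From now on $|b(\hat z)|\le\Lambda\eta r$, so $|f_i(\hat z)|\le2\Lambda\eta r$ by (3.7). Call a state *far* if $\|z-\hat z\|\le\eta r$. For a far state, $h\ge0$ gives $s\,x^*(z)\ge-3\Lambda\eta r$, and hence

$$s\ge-12\Lambda\eta. \tag{3.8}$$

If $\zeta$ belongs to a near state and $\zeta'$ to a far state, then

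$$\zeta'-\zeta=(T_1,T_2),\qquad T_2\ge\frac r4,\qquad|T_1|\le3\Lambda\eta r\le\frac{\theta_1}2T_2. \tag{3.9}$$

These inequalities persist under convex combinations and limits.

*Step 2. We replace a state by a chord.* Let $(p,s,z)$ be a state with $|s|\le\theta_1$, and fix a sign. We claim that there are two states $(u_i,z_i)$, possibly equal, with $\|z_i-z\|\le\delta$ and $|u_i-(p,s)|\le3$, such that some $(\tilde p,\tilde s)\in[u_1,u_2]$ satisfies

$$\pm(\tilde s-s)\ge\frac\tau2+\theta_1|\tilde p-p|. \tag{3.10}$$

We call $[u_1,u_2]$ a *chord*.

For each real $v\in[-\theta_1,\theta_1]$, Lemma 3.1 gives a state with

$$\pm(s_v-s)=v(p_v-p)+\tau.$$

If $p_{\theta_1}\ge p$ or $p_{-\theta_1}\le p$, the corresponding state alone satisfies (3.10). Otherwise a fine partition of $[-\theta_1,\theta_1]$ contains $v<v'\le v+\tau/2$ with $p_v\ge p\ge p_{v'}$. A convex combination of these two points has $\tilde p=p$ and $\pm(\tilde s-s)\ge\tau-(v'-v)\ge\tau/2$. This proves the claim.

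*Step 3. We perform $n$ exchanges.* For $u=(p,s)$ and $u'=(p',s')$ put

$$D(u,u')=s-s'-\theta_1|p-p'|.$$

We maintain a chord $U$ between near states and a chord $U'$ between far states. Initially they are the single points $(p_0,0)$ and $(\hat p,\hat s)$. By (3.7), the initial value of $D$ is at least $-14E/r\ge-7\eta$.

The maximum of $D$ on $U\times U'$ is attained at a pair with at least one member an endpoint of its chord. Indeed, in the square parametrizing $U\times U'$, the function $D$ is affine on each of at most two polygons, whose vertices lie on the boundary of the square.

At such a pair, $D\ge-7\eta$, (3.6) and (3.8) imply $|s|,|s'|\le\theta_1$. Apply Step 2 to the state at that endpoint, with the plus sign if it is near and the minus sign if it is far. Replace its chord by the new one. By (3.10), the maximum of $D$ increases by at least $\tau/2$.

Since $n\delta\le\eta r$, the states remain near or far, respectively, during $n$ exchanges. We end with $u\in U$ and $u'\in U'$ such that $|s|,|s'|\le\theta_1$ and

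$$D(u,u')\ge\frac{n\tau}2-\frac{14E}r. \tag{3.11}$$

*Step 4. We bound $D$ from above.* Write $u=\lambda_1u_1+\lambda_2u_2$ as a convex combination of the endpoints of $U$. Put $\zeta_i=\zeta(z_i)$ and $\zeta=\lambda_1\zeta_1+\lambda_2\zeta_2$. Averaging the two subgradient inequalities gives, for all $w\in[0,1]\times\mathbb R$,

$$h(w)\ge h(u)+\langle\zeta,w-u\rangle-\epsilon, \tag{3.12}$$

where

$$0\le\epsilon=\lambda_1\lambda_2\langle\zeta_1-\zeta_2,u_1-u_2\rangle\le M\delta\,\lambda_1\lambda_2|u_1-u_2|.$$

Define $\zeta'$ and $\epsilon'$ from $U'$ in the same way. Adding the two inequalities of type (3.12) gives $\langle\zeta'-\zeta,u-u'\rangle\le\epsilon+\epsilon'$. By (3.9),

$$D(u,u')+\frac{\theta_1}2|p-p'|\le\frac{4(\epsilon+\epsilon')}r\le\frac{M\delta}r. \tag{3.13}$$

Together with (3.11), this proves (3.5). □

**Theorem 3.4.** *In the setting of Section 2, let $k=\min\{m,3\}$ and assume $(H_\alpha)$.*

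(a) *If $\alpha>1-1/k$, then $(G_q)$ holds with*

$$q=q_k(\alpha):=1+\frac1{k\alpha-k+1}. \tag{3.14}$$

(b) *If $\alpha\ge1-1/k$, then every point of $S(A)$ is strictly efficient for all sufficiently small $A$.*

*Proof.* When $m=2$, a linear change of coordinates in $Y$ reduces the problem to $C=\mathbb R^2_+$ and $e=(1,1)$. We use the normalization above.

For (a) we must show $E\ge cr^q$. Since $r\le\operatorname{diam}K$, we may assume $E\le\eta r/2$, with $\eta$ taken from the lemma being applied. For (b), it remains to treat $\alpha=1-1/k$ and to exclude $E=0$.

*Step 1. We prove (a) for $m\ge3$.* For a small constant $\varepsilon>0$, choose

$$\tau=(\varepsilon r^3/L_1^3)^{1/(3\alpha-2)},$$

so that $\delta^3=\varepsilon r^3\tau^2$. Then

$$\frac\delta r=(\varepsilon\tau^2)^{1/3},\qquad Q:=\frac{r^2\tau}\delta=r\Big(\frac\tau\varepsilon\Big)^{1/3},\qquad\kappa=2(\Lambda+1)^2\varepsilon Q.$$

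If $\varepsilon$ is small, independently of $r$, Lemma 3.2 applies and gives

$$E\ge(\eta/8-M\varepsilon)Q\ge\eta Q/16.$$

The quantity $Q$ is a constant multiple of $r^{1+1/(3\alpha-2)}$. This step is valid for $m=2$ as well when $\alpha>2/3$.

*Step 2. We prove (a) for $m=2$.* Choose $\tau=(\varepsilon r^2/L_1^2)^{1/(2\alpha-1)}$, so that $\delta^2=\varepsilon r^2\tau$. For a small constant $\varepsilon$, Lemma 3.3 applies and gives

$$E\ge(c/\varepsilon-1)\delta\ge\delta=r(\varepsilon\tau)^{1/2}.$$

The last expression is a constant multiple of $r^{1+1/(2\alpha-1)}$.

*Step 3. We prove (b) for $m\ge3$.* Let $\alpha=2/3$ and suppose $E=0$. Keep $y$ fixed and let $\tau\to0$. Then $\kappa\to0$, while $r^2\tau/(\delta\kappa)$ is a positive constant. Lemma 3.2 gives states with

$$|\xi|^2\ge|\xi_0|^2+c_1,\qquad s\to0,\qquad h(\xi,s)\to0,$$

where $c_1>0$ is independent of $\tau$. A cluster point $\bar\xi$ satisfies $h(\bar\xi,0)=0$ and $|\bar\xi|>|\xi_0|$. This contradicts the choice of $\xi_0$.

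*Step 4. We prove (b) for $m=2$.* Let $\alpha=1/2$ and suppose $E=0$. The first case in Step 1 of Lemma 3.3 is then impossible. For $\tau\to0$, that proof gives chords $U,U'$ and points $u,u'$ with

$$D(u,u')\ge c_1\delta, \tag{3.15}$$

where $c_1>0$ is independent of $\tau$. By (3.13), $u-u'\to0$.

Pass to a sequence along which all endpoints, weights and subgradients converge. Then $u$ and $u'$ have a common limit $w$. Both endpoint subgradients of $U$ tend to one vector $\bar\zeta$, and those of $U'$ tend to one vector $\bar\zeta'$. The set of points at which a given vector is a subgradient is convex. Hence $\bar\zeta$ is a subgradient along the whole limit of $U$, and $\bar\zeta'$ is one along the limit of $U'$. In particular, $w$ belongs to the convex set

$$J=\{\tilde w:\bar\zeta,\bar\zeta'\in\partial h(\tilde w)\}.$$

On $J$ the function $\langle\bar\zeta'-\bar\zeta,\cdot\rangle$ is constant. By (3.9), $J$ lies on a line in the $(p,s)$-plane whose slope has absolute value at most $\theta_1/2$. Let $\pi$ be the projection onto this line in the $s$-direction.

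Call a sequence of chords *thick* if $\lambda_1\lambda_2|u_1-u_2|$ has a positive limit. At least one of our two sequences is thick. Otherwise $\epsilon+\epsilon'=o(\delta)$, and (3.13) contradicts (3.15).

The limit of a thick sequence lies in $J$. For instance, on the limit of $U$ the function $h-\langle\bar\zeta',\cdot\rangle$ is affine. If $U$ is thick, this function attains its global minimum at the relatively interior point $w$, and so at every point of that segment. It follows that $J$ is a nondegenerate interval with $w$ in its relative interior.

We claim that

$$\langle\bar\zeta'-\zeta,u-\pi u\rangle\le o(\delta). \tag{3.16}$$

If $U$ is not thick, this follows from (3.12), because $\epsilon=o(\delta)$ and eventually $\pi u\in J$.

If $U$ is thick, choose $\tilde u_1,\tilde u_2$ on its limit segment with

$$\tilde u_i-u_i\to0,\qquad\lambda_1\tilde u_1+\lambda_2\tilde u_2=\pi u.$$

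To do so, keep one limit endpoint and move the other slightly inward; the weights are bounded away from zero. Monotonicity of $\partial h$ gives $\langle\bar\zeta'-\zeta_i,u_i-\tilde u_i\rangle\le0$. Replacing $\zeta_i$ by $\zeta$ costs $o(\delta)$, since $|\zeta_i-\zeta|\le M\delta$. Averaging proves (3.16).

By (3.9) and (3.16), the point $u$ lies at most $o(\delta)$ above the line. The same argument, with the two chords interchanged, shows that $u'$ lies at most $o(\delta)$ below it. Therefore

$$D(u,u')\le D(\pi u,\pi u')+o(\delta)\le o(\delta),$$

contrary to (3.15). □

**Theorem 3.5.** *In the setting of Section 2, $(G_q)$ implies $(H_{1/(q-1)})$ for every $q\ge2$, and*

$$(H_1)\iff(G_2).$$

*The equivalence also holds locally at any $\bar x\in S(0)$. That is, the following are equivalent.*

(i) *There are $L>0$ and a neighborhood $V$ of $\bar x$ such that $S(A)\cap V\subset S(A')+L\|A-A'\|\mathbb B$ for all small $A,A'$.*

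(ii) *There are $c,\theta>0$ and a neighborhood $V'$ of $\bar x$ such that (2.4) holds with $q=2$ for the points $x\in S(A)\cap V'$.*

*Proof.* Let $x\in S(A)$ satisfy the inequality in (2.4). Choose a minimizer $y$ of $\psi(f_{A'}(\cdot)-f_{A'}(x))$ on $K$. Then $y\in S(A')$ and the minimum is nonpositive. Sublinearity gives

$$c\|y-x\|^q\le\psi\big(f_A(y)-f_A(x)\big)\le\psi\big((A'-A)(y-x)\big)\le M\|A-A'\|\,\|y-x\|.$$

This proves the first assertion and (ii)$\Rightarrow$(i).

The implication $(H_1)\Rightarrow(G_2)$ is Step 1 of Theorem 3.4. That step uses (2.3) only through Lemma 3.2, and only at solutions within distance $\eta\operatorname{diam}K$ of $x$. If $x$ is close to $\bar x$ and $\eta$ is small, these solutions lie in $V$. Hence the same proof gives (i)$\Rightarrow$(ii). □

*Remark 3.6.* The passage from growth to stability is a standard argument; cf. [2]. The new part is necessity. One aim of [5] was to avoid hypotheses on the perturbed solution sets. Theorems 3.4 and 3.5 show that, for (VP), any hypothesis giving $(H_\alpha)$ with $\alpha>1-1/k$ already implies uniform growth at all those solutions. The scalarization in (2.4) cannot be replaced by the linear ones, as the next example shows.

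*Example 3.7.* Let $K=[0,1]$, $C=\mathbb R^2_+$, $e=(1,1)$ and $f(x)=(x,-x)$. Then $S(A)=K$ for all small $A$, so $(H_1)$ holds. For $\xi=(1/2,1/2)$, however, $\langle\xi,f\rangle$ is constant. In particular, hypothesis (iv) of [5, Theorem 3.6] is not necessary.

Stability under linear perturbations also controls nonlinear perturbations and state-dependent constraints. We write $d_H$ for the Hausdorff distance.

**Corollary 3.8.** *Let $X$ be finite dimensional, and let $f,\tilde f:X\to Y$ be $C$-convex. Assume that (VP) satisfies $(H_\alpha)$ with $\alpha>1-1/k$. Let $\tilde K:X\rightrightarrows X$ be continuous with nonempty compact convex values. Suppose that $d_H(\tilde K(z),K)\le\varepsilon$ for all $z$, and that $|\tilde f-f|\le\varepsilon$ on $K+\mathbb B$. Put*

$$\tilde S=\{z\in\tilde K(z):\tilde f(y)-\tilde f(z)\notin-\operatorname{int}C\ \ \forall y\in\tilde K(z)\}.$$

*For all sufficiently small $\varepsilon>0$, the set $\tilde S$ is nonempty and*

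$$d_H(\tilde S,S(0))\le M\varepsilon^{1/q_k(\alpha)},$$

*where $M$ depends only on the unperturbed problem.*

*Proof.* The mapping $f$ is Lipschitz on $K+\mathbb B$. Let $x\in S(0)$. Apply Kakutani's theorem on $K+\mathbb B$ to

$$z\mapsto\operatorname*{argmin}_{\tilde K(z)}\psi\big(\tilde f(\cdot)-f(x)\big).$$

A fixed point $\tilde x$ belongs to $\tilde S$ and satisfies $\psi(\tilde f(\tilde x)-f(x))\le M\varepsilon$. Applying Theorem 3.4(a) to a point of $K$ nearest to $\tilde x$ gives $\|\tilde x-x\|\le M\varepsilon^{1/q_k(\alpha)}$.

Conversely, let $\tilde x\in\tilde S$, and take $y\in K$ within distance $\varepsilon$ of it. Then $y$ minimizes the convex function $\chi=\psi(f(\cdot)-f(y))$ on $K$ up to an error $M\varepsilon$. For $\tau>0$, the Brøndsted–Rockafellar theorem [15] gives $z^*\in X^*$ with $\|z^*\|\le\tau$ and a minimizer $z$ of $\chi-z^*$ on $K$ with $\|z-y\|\le M\varepsilon/\tau$. Thus $z\in S(e\otimes z^*)$, and for small $\tau$,

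$$\operatorname{dist}(\tilde x,S(0))\le M(\varepsilon+\varepsilon/\tau+\tau^\alpha).$$

Take $\tau=\varepsilon^{1/(1+\alpha)}$ and use $1+1/\alpha\le q_k(\alpha)$. □

We now show that the thresholds and the orders in Theorem 3.4 are exact.

**Theorem 3.9.** *Let $m\ge2$, $k=\min\{m,3\}$ and $2<q\le\infty$. Let $\alpha>0$ satisfy*

$$k\alpha-k+1<\frac1{q-1}. \tag{3.17}$$

*There are a compact convex set $K\subset\mathbb R\times\mathbb R^{k-1}$ containing $[-\frac12,\frac12]\times\{0\}$ and convex $C^1$ functions $f_1,\dots,f_m$ on $K$ with the following properties. For $C=\mathbb R^m_+$, property $(H_\alpha)$ holds, $(0,0)\in S(0)$, and*

$$f_i(t,0)-f_i(0,0)=|t|^q/q\qquad(|t|\le1/2,\ 1\le i\le m). \tag{3.18}$$

*For $q=\infty$, the right sides of (3.17) and (3.18) are zero.*

*Proof.* It suffices to treat $m=k$. For $m>3$, repeat the third objective. By (2.2), the resulting solution set is a union of solution sets of three-objective problems, whose third perturbation runs over the convex combinations of rows $3,\dots,m$ of $A$. This preserves $(H_\alpha)$.

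The notation of the earlier lemmas is no longer in force. Put $d=k-1$ and $I=[-1/2,1/2]$. Take a large number $N\ge6$, with $N\ge q$ if $q<\infty$, and set

$$\gamma=N/q,\qquad\nu=N-\gamma>3.$$

For finite $q$ we have $\nu=\gamma(q-1)$ and $N-2\gamma=\gamma(q-2)$. For $q=\infty$ we have $\gamma=0$, and every term containing an infinite power of $|t|$, including $|t|^{1/\gamma}$, is read as zero. Constants may depend on $N$ and $q$.

*Step 1. We construct a convex–concave function.* For $P\in\mathbb R^d$ write $\rho=|P|$. If $d=1$, let $\Theta(P)=\operatorname{sgn}P$. If $d=2$, let $\Theta(P)=\cos j\vartheta$, where $\vartheta$ is the polar angle and $j>2\nu$ is an odd integer. In both cases $\Theta$ is odd.

Choose $\omega\in C_c^\infty(-2,2)$ with $\omega(T)=T$ on $[-1,1]$. For a small $\varepsilon>0$ and $t\in I$, define

$$R(\rho,t)=\frac{\rho^{2\nu}}{\rho^\nu+|t|^{q-1}},$$

$$g(P,t)=t|t|^{q-2}+\varepsilon R(\rho,t)\Theta(P)+\varepsilon^2\rho^\nu\omega(t\rho^{-\gamma}), \tag{3.19}$$

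$$W(P,t)=\rho^N-\int_0^tg(P,t')\,dt'.$$

The last two terms in (3.19) are set to zero at $P=0$.

With $\lambda=\rho^\nu/(\rho^\nu+|t|^{q-1})$, direct differentiation gives

$$\begin{aligned}n_1&:=\rho R_\rho/R=\nu(2-\lambda)\in[\nu,2\nu],\\ n_2&:=\rho^2R_{\rho\rho}/R=n_1^2-n_1-\nu^2\lambda(1-\lambda)\in[1,4\nu^2].\end{aligned} \tag{3.20}$$

On the support of the last term of (3.19) we have $\rho^\nu\le MR$. Hence, for $i=0,1,2$,

$$|D_P^i(R\Theta)|+\big|D_P^i\big(\rho^\nu\omega(t\rho^{-\gamma})\big)\big|\le MR\rho^{-i}, \tag{3.21}$$

with $M$ independent of $\varepsilon$.

Also $\int_IR\,dt\le M\rho^N$. This is immediate for $q=\infty$. For finite $q>2$ it follows from the substitution $t=\rho^\gamma T$. Thus, for small $\varepsilon$,

$$\rho^{N-2}\,\mathrm{Id}\le D_P^2W\le M\rho^{N-2}\,\mathrm{Id},\qquad\nabla_PW(0,t)=0. \tag{3.22}$$

Next, $|R_t|\le(q-1)|t|^{q-2}$. The $t$-derivative of the last term of (3.19) equals $\varepsilon^2\rho^{N-2\gamma}$ when $|t|\le\rho^\gamma$. Otherwise its absolute value is at most $M\varepsilon^2|t|^{q-2}$. For small $\varepsilon$ it follows that

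$$g_t\ge c\big(|t|^{q-2}+\rho^{N-2\gamma}\big), \tag{3.23}$$

where $c>0$ depends on $\varepsilon$. In particular, $W$ is concave in $t$.

*Step 2. We estimate the variation of $g$ in $P$.* We claim the following for sufficiently small $\varepsilon$. Let $t\in I$, let $\ell$ be any affine function on $\mathbb R^d$, let $P_0\in\mathbb R^d$ and $s>0$, and put $\rho_1=|P_0|+s$. Suppose that $d=2$ or $|P_0|\le s/80$. Then, on the ball $|P-P_0|\le s$, the function $g(\cdot,t)-\ell$ both rises above and falls below its value at $P_0$ by at least

$$c\,R(\rho_1,t)\,s^2/\rho_1^2. \tag{3.24}$$

The constant $c$ depends on $\varepsilon$, but not on $t,\ell,P_0,s$. We omit $t$ from the notation in this step.

Suppose first that $|P_0|\le s/80$, and put $a=-\nabla\ell$. Choose a unit vector $v$ with $\Theta(v)=1$ and $|a\cdot v|\ge|a|/2$. At $\pm\rho v$, the function $\varepsilon R\Theta+a\cdot P$ takes the values $\pm\chi(\rho)$, where

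$$\chi(\rho)=\varepsilon R(\rho)+\rho\,a\cdot v.$$

Let $Z=\max\{|\chi(s)|,|\chi(s/2)|\}$. By (3.20), $\chi(s)-2\chi(s/2)\ge\varepsilon R(s)/2$. Hence

$$\varepsilon R(s)\le6Z,\qquad s|a|\le14Z.$$

At $P_0$ we therefore have $|\varepsilon R\Theta+a\cdot P|\le20Z/80=Z/4$. On the ball $|P|\le s$, the last term of (3.19) has absolute value at most $M\varepsilon^2R(s)\le Z/8$.

Among the four points $\pm sv$, $\pm sv/2$, one thus gives a rise and one gives a fall of at least $Z/2\ge\varepsilon R(s)/12$. These points lie within $2s$ of $P_0$. To stay within distance $s$, apply the same argument with $s'=79s/80$ in place of $s$. The bound $Z/4$ becomes $20Z/79$, and the rise and fall are still at least $Z/3$. Since $R(s')$ and $R(\rho_1)$ are comparable by (3.20), this proves (3.24) in the first case.

Now let $d=2$ and $|P_0|>s/80$. In the polar frame,

$$D_P^2(R\Theta)=\frac R{\rho^2}\begin{pmatrix}n_2\cos j\vartheta&-j(n_1-1)\sin j\vartheta\\-j(n_1-1)\sin j\vartheta&(n_1-j^2)\cos j\vartheta\end{pmatrix}.$$

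Without the factor $R/\rho^2$, this matrix is bounded and has determinant at most $-1$. By (3.21), for small $\varepsilon$ the Hessian $D_P^2g$ has one eigenvalue at least $cR/\rho^2$ and one at most $-cR/\rho^2$.

Consider the disk centered at $P_0$ with radius $\min\{s,|P_0|/2\}\ge s/160$. On it, $\rho$ is comparable to $\rho_1$. For a small $c'>0$, each of the functions

$$\pm(g-\ell)-c'R(\rho_1)\rho_1^{-2}|P-P_0|^2$$

has a positive Hessian eigenvalue throughout the disk, so its maximum is attained on the boundary. Comparison with the center proves (3.24). We now fix $\varepsilon$.

*Step 3. We define the vector problem.* On $I\times\mathbb R^d$ let

$$\varphi(t,w)=\max_{P\in\mathbb R^d}\{P\cdot w-W(P,t)\}.$$

This is a supremum of convex functions of $(t,w)$. By (3.22), the maximizer is unique, depends continuously on $(t,w)$, and is determined by $w=\nabla_PW(P,t)$. Hence $\varphi$ is convex and $C^1$, with

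$$\nabla_w\varphi=P,\qquad\varphi_t=g(P,t),\qquad\varphi(t,0)=|t|^q/q.$$

Let $v_1,\dots,v_k$ be the vertices of a simplex in $\mathbb R^d$ whose interior contains the closed ball of radius $2$ about the origin. Define

$$f_i(t,w)=\varphi(t,w)-v_i\cdot w.$$

Then (3.18) holds.

Write the rows of a small operator $A$ as $(a_i^0,a_i)\in\mathbb R\times\mathbb R^d$. Let $\Delta_A$ be the simplex with vertices $v_i+a_i$, and let $\ell_A$ be the affine function with $\ell_A(v_i+a_i)=a_i^0$. The coefficients of $\ell_A$ are Lipschitz in $A$.

The minimizers of the linear scalarizations on $I\times\mathbb R^d$ are exactly the points $\Psi(P,t)=(t,\nabla_PW(P,t))$ for which

$$P\in\Delta_A,\qquad\big(g(P,t)-\ell_A(P)\big)(t'-t)\ge0\quad\forall t'\in I. \tag{3.25}$$

Such a $t$ exists for every $P\in\Delta_A$, and the resulting points are uniformly bounded. Let $K$ be the product of $I$ with a closed ball about the origin large enough that $K$ contains them all. By (2.2), $S(A)$ is the image under $\Psi$ of the solutions of (3.25). In particular, $(0,0)\in S(0)$.

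By (3.21) and (3.22), on bounded sets,

$$|\Psi(P,t)-\Psi(P_0,t_0)|\le M\Big(|t-t_0|+\big(|P_0|+|P-P_0|\big)^{N-2}|P-P_0|\Big). \tag{3.26}$$

*Step 4. We verify Hölder continuity.* Let $(P_0,t_0)$ solve (3.25) for $A$, and let $\tau=\|A-A'\|>0$ be small.

If $|P_0|\ge1$, take $P\in\Delta_{A'}$ with the same barycentric coordinates as $P_0$. Then $|P-P_0|\le M\tau$. Since $g_t(P_0,\cdot)\ge c$, the corresponding solution $t$ satisfies $|t-t_0|\le M\tau$. This gives a Lipschitz estimate.

Suppose that $|P_0|<1$ and that $(P_0,t_0)$ does not solve (3.25) for $A'$. Put $\tilde g=g-\ell_{A'}$. Then

$$0<|\tilde g(P_0,t_0)|\le M\tau,$$

including when $t_0$ is an endpoint of $I$. For $0<\delta\le1$, define $s\in(0,1]$ by

$$\rho_1^{N-2}s=\delta,\qquad\rho_1=|P_0|+s.$$

Assume that (3.25) for $A'$ has no solution with $|t-t_0|\le\delta$ and $|P-P_0|\le s$. We derive a lower bound for $\tau$.

First move $t$ by $\delta$ in the direction that brings $\tilde g$ toward zero. This move meets neither a zero nor an endpoint of $I$, since either would be a solution. Integrating (3.23) gives

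$$\tau\ge c\,\delta\big(|t_0|^{q-2}+|P_0|^{N-2\gamma}\big). \tag{3.27}$$

Next keep $t_0$ fixed and move $P$. If $d=2$ or $|P_0|\le s/80$, Step 2 and the intermediate value theorem give

$$\tau\ge c\,R(\rho_1,t_0)\frac{s^2}{\rho_1^2}=c\,\frac{\delta^2\rho_1^{2-2\gamma}}{\rho_1^\nu+|t_0|^{q-1}}. \tag{3.28}$$

If $|P_0|\le s/80$ and $|t_0|\le\rho_1^\gamma$, then $s$ is comparable to $\rho_1$. Since $\delta\le\rho_1^{N-1}$ and $\rho_1\le2$, (3.28) yields

$$\tau\ge c\rho_1^\nu\ge c\,\delta^{N/(N-1)}. \tag{3.29}$$

In every other case put $\rho_2=\max\{\rho_1,|t_0|^{1/\gamma}\}$. Then (3.27) gives

$$\tau\ge c\,\delta\,\rho_2^{N-2\gamma}. \tag{3.30}$$

For $d=1$, use $\delta\le\rho_2^{N-1}$ in (3.30) to obtain

$$\tau\ge c\,\delta^{\sigma},\qquad\sigma=1+\frac{N-2\gamma}{N-1}.$$

For $d=2$, either $\gamma\ge1$ or $\rho_2=\rho_1$. Thus (3.28) gives $\tau\ge c\,\delta^2\rho_2^{-(N+\gamma-2)}$. A weighted geometric mean of this inequality and (3.30) eliminates $\rho_2$, and we obtain

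$$\tau\ge c\,\delta^{\sigma},\qquad\sigma=1+\frac{N-2\gamma}{2N-\gamma-2}.$$

In both dimensions,

$$\lim_{N\to\infty}\frac1\sigma=\frac1k\Big(k-1+\frac1{q-1}\Big).$$

By (3.17) and $q>2$, this limit lies in $(\alpha,1)$. Take $N$ at the outset so large that $N/(N-1)\le\sigma\le1/\alpha$. Then (3.29) also implies $\tau\ge c\delta^\sigma$.

For $\delta=(2\tau/c)^{1/\sigma}$ this inequality is false, so the assumed absence of a solution is impossible. By (3.26),

$$\operatorname{dist}\big(\Psi(P_0,t_0),S(A')\big)\le M\tau^{1/\sigma}\le M\tau^\alpha.$$

This proves $(H_\alpha)$. □

*Remark 3.10.* Theorem 3.9 has three consequences.

(i) For every $\alpha<1-1/k$, the choice $q=\infty$ gives a problem satisfying $(H_\alpha)$ whose objectives are all constant on a segment of solutions. Hence the threshold in Theorem 3.4(b) is exact.

(ii) For $1-1/k<\alpha<1$, every $q\in(2,q_k(\alpha))$ satisfies (3.17). By (3.18), no order below $q_k(\alpha)$ is valid in Theorem 3.4(a). For $\alpha=1$, the objectives $f_i(t)=t^2$ show the same.

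(iii) The objectives $f_i(t)=|t|^q$ on $[-1,1]$, $q\ge2$, satisfy $(G_q)$ and have Hölder exponent exactly $1/(q-1)$. For $1-1/k<\alpha\le1$ we therefore have

$$(G_{1+1/\alpha})\ \Longrightarrow\ (H_\alpha)\ \Longrightarrow\ (G_{q_k(\alpha)}),$$

and neither order can be improved. The two orders coincide only when $\alpha=1$.
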